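# Estimating Probability Distributions as Well as the Best Kernel (via Rademacher-Walsh Polynomial Basis Functions)

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many classifiers for binary data rest on a non-parametric estimate of a probability distribution. The accuracy of a kernel estimate depends on the kernel, and the best kernel depends on the unknown distribution.

On $\{0,1\}^L$, choosing a translation-invariant kernel means choosing $2^L$ weights in the Rademacher-Walsh expansion. Existing guarantees in total variation compare a data-driven choice only with a small family of kernels, such as one indexed by bandwidths.

In this paper we show that the family need not be restricted. For any fixed $\gamma>0$, a single estimator based on $N$ observations has error at most a constant times that of the best non-negative kernel for the unknown distribution, plus $O(LN^{-1/2+\gamma})$. For signed kernels the constant becomes a power of the kernel's $\ell^1$ norm. The result holds on every finite abelian group and extends to densities on $[0,1)^d$. We also show that a distribution which a kernel of bounded norm estimates well is close to a linear combination of $N^{O(1)}$ Dirac kernels, however large $L$ is. Lower bounds show that the remainder is nearly optimal and that dependence on the norm is unavoidable.

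## 1 Introduction

Pattern recognition with binary features calls for estimates of distributions on $\mathcal B=\{0,1\}^L$, usually from far fewer than $2^L$ patterns. Regard $\mathcal B$ as a group under addition modulo 2. Let $\varphi_i$ be the Rademacher-Walsh basis functions [2], with signs chosen so that $\varphi_i(0)=1$. Given independent patterns $X_1,\dots,X_N$ drawn from $p$, and real weights $w_i$, the weighted series estimate of $p(x)$ is

$$\frac1N\sum_{j=1}^N\sum_{i=0}^{2^L-1}\frac{w_i}{2^L}\varphi_i(X_j)\varphi_i(x)=\frac1N\sum_{j=1}^NK(x-X_j)=(K*\mu_N)(x),\tag{1}$$

where $K=2^{-L}\sum_iw_i\varphi_i$ and $\mu_N$ is the empirical distribution. Every real function $K$ arises in this way. We measure the error by

$$R_N(K,p)=\mathbb E\,\|K*\mu_N-p\|_1 .\tag{2}$$

This is the loss that controls the probabilities of all events, and with them the excess error of a plug-in classifier.

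Mussa and Afzal [1] showed that when all $w_i=1$, the kernel in Eq. 1 is the Dirac kernel $\delta$, equal to 1 at the origin and 0 elsewhere. The estimate is then easy to evaluate, but it gives no probability to unseen patterns. Other weights give the kernel of Aitchison and Aitken [3], truncated series, and histograms on subsets of the features. The question is whether the data can do as well as an oracle that knows $p$ and chooses all $2^L$ weights.

For squared error the weights decouple, and thresholding the coefficients is effective [4, 5, 6]. Converting such bounds to Eq. 2, however, can cost a factor $2^{L/2}$. For $L^1$ error, Devroye and Lugosi [8], building on Yatracos [7], proved constant-factor oracle inequalities for families of kernels of limited combinatorial complexity. Goldenshluger and Lepski [9] obtained oracle inequalities for bandwidth selection by a different method. Some larger families of estimators are known to be impossible to tune [10].

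The family in Eq. 1 has $2^L$ parameters. Counting them suggests a remainder of order $\sqrt{2^L/N}$, an error that the Dirac kernel already achieves. We obtain a remainder linear in $L$. To our knowledge, no $L^1$ oracle inequality over all kernels was previously available.

The next section states the results and proves four lemmas. Sections 3 to 5 prove the theorems, and Section 6 concludes.

## 2 Main Idea

Let $G$ be a finite abelian group with $|G|\ge2$, and put $L=\log_2|G|$. Norms and convolutions use counting measure, so that $\delta$ is the identity for convolution. Eq. 2 defines $R_N(K,p)$ for every $K:G\to\mathbb R$. Throughout, $N\geq 2$ and

$$\Lambda=2+\|K\|_1 .$$

Thus $\Lambda=3$ for every non-negative kernel of total mass one.

**Theorem 1.** *For each $\gamma\in(0,1/2)$ there is a constant $C_\gamma$ with the following property. For every $G$ and $N$ there is an estimator $\hat p$, based on $N$ observations, such that for every distribution $p$ and every real kernel $K$,*

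$$\mathbb E\|\hat p-p\|_1\le \Lambda^{C_\gamma}\Big(R_N(K,p)+L\,N^{-1/2+\gamma}\Big).\tag{3}$$

The estimator depends on neither $p$ nor $K$, and it uses the same number of observations as the oracle. Because $|G|$ enters only logarithmically, the theorem passes to Euclidean space, where Eq. 2 is read with Lebesgue measure.

**Corollary.** *For all integers $d\ge1$ and $q\ge2$ there is an estimator such that, for every density $p$ on $[0,1)^d$ and every $K\in L^1(\mathbb R^d)$,*

$$\mathbb E\|\hat p-p\|_1\le \Lambda^{C_\gamma+1}\Big(R_N(K,p)+d\,(\log_2q)\,N^{-1/2+\gamma}+\|p-p_q\|_1\Big).$$

*Here $p_q$ is obtained by averaging $p$ over the grid cubes of side $1/q$.*

With $q=2^{\lceil N^\gamma\rceil}$ the middle term is at most $2dN^{-1/2+2\gamma}$. The last term then decays faster than any power of $N$ whenever $\|p(\cdot+y)-p\|_1=O(|y|^s)$ for some $s>0$. Nothing is assumed about the shape, order or smoothness of $K$.

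The second theorem gives a counterpart, for arbitrary weights, of the link between Walsh expansions and Dirac kernels found in [1]. By a *Dirac kernel on parities* we mean a function $x\mapsto\delta(Ax-b)$, where $A$ is a matrix and $b$ a vector over $\mathbb F_2$.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $p$ and $K$ on $\mathcal B$, some linear combination $f$ of at most $N^C$ Dirac kernels on parities satisfies*

$$\|f-p\|_1\le C\Lambda\big(R_N(K,p)+N^{-1/2}\big).\tag{4}$$

*Moreover, an estimator depending on neither $p$ nor $K$ attains this bound in expectation from any $M\ge L^2N^C$ observations.*

The number of terms does not depend on $L$. The statement is related to the decomposition of Boolean functions of small spectral norm by Green and Sanders [11], and to the approximation of convolution powers of dense sets studied in [12]. Here the hypothesis is purely statistical, and $p$ need be neither Boolean nor dense.

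**Theorem 3.** *Let $G=\mathcal B$ with $L\ge4$.*

*(a) Let $N\ge L$. For every estimator based on $N$ observations there are $p$ and a non-negative kernel $K$ of mass one with*
$$R_N(K,p)\le N^{-1/2},\qquad \mathbb E\|\hat p-p\|_1\ge\tfrac1{16}\sqrt{L/N}.$$

*(b) Let $\lambda\ge1$, $0<\alpha\le1/2$ and $M,N\le2^{L-2}$. For every estimator based on $M$ observations there are $p$ and $K$ with $\|K\|_1=\lambda$ and*
$$R_N(K,p)\le\frac{2\alpha}{\lambda}+\frac{4\lambda}{\sqrt N},\qquad \mathbb E\|\hat p-p\|_1\ge\frac\alpha{16}.$$

By (a), the remainder in Eq. 3 is optimal up to a factor $O_\gamma(\sqrt L\,N^\gamma)$. By (b), with $N$ and $L$ large, the factor in Eq. 3 must grow at least linearly with $\|K\|_1$. The linear factor attained by the estimator of Theorem 2 is therefore optimal.

The proof of Theorem 1 replaces $K$ by a kernel with a short description. In general $K$ has no such description, even approximately. The large values of $K*K$ do have one, because its Fourier coefficients have a small absolute sum. The remaining values form a flatter function, which we square again. A difference-of-squares identity controls the bias in each round, and Lemma 2 shows that boundedly many rounds suffice.

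Several ingredients are borrowed:

- Convolving a filter with itself to control its Fourier coefficients is used by Juditsky and Nemirovski [13] in Gaussian denoising.
- Lemma 3 is the sampling argument of Maurey and of Bruck and Smolensky [14]. Alon and Pham [15] use related short descriptions for sumsets.
- Lemma 4 is the minimum distance method [7, 8].
- Step 4 of Section 3 is an iterated form of "twicing" [16].

The new steps are Lemma 2 and the recursion that joins these tools.

Fix $p$ and $K$. Let $\sigma_1,\dots,\sigma_N$ be independent uniform signs, independent of the sample, and put

$$v(f)=\mathbb E\Big\|\frac1N\sum_{i=1}^N\sigma_if(\cdot-X_i)\Big\|_1,\qquad \varepsilon=5R_N(K,p)+N^{-1/2}.$$

**Lemma 1.** *The seminorm $v$ has the following properties.*

*(a) If $|f|\le|g|$ pointwise, then $v(f)\le v(g)$. For all $f,g$, we have $v(f*g)\le\|f\|_1v(g)$.*

*(b) For $1\le n\le N$, we have $\mathbb E\|f*(\mu_n-p)\|_1\le(2N/n)\,v(f)$.*

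*(c) Both $\|K*p-p\|_1$ and $v(K)$ are at most $\varepsilon$.*

*Proof:* The quantity $\mathbb E|\sum_i\sigma_ia_i|$ is even and convex in each real $a_i$, so it is non-decreasing in each $|a_i|$. This gives the first part of (a). The second follows from $\|f*g\|_1\le\|f\|_1\|g\|_1$.

For independent random vectors $Z_i$ with $Z_i^\circ=Z_i-\mathbb EZ_i$, the standard symmetrization inequalities [17] are

$$\mathbb E\Big\|\sum Z_i^\circ\Big\|\le2\,\mathbb E\Big\|\sum\sigma_iZ_i\Big\|,\qquad \mathbb E\Big\|\sum\sigma_iZ_i^\circ\Big\|\le2\,\mathbb E\Big\|\sum Z_i^\circ\Big\|.$$

The first, together with the monotonicity just noted, gives (b).

Write $R=R_N(K,p)$. Jensen's inequality gives $\|K*p-p\|_1\le R$, and hence $\mathbb E\|K*(\mu_N-p)\|_1\le2R$. The second symmetrization inequality now yields
$$v(K)\le4R+N^{-1/2}\|K*p\|_1\le4R+N^{-1/2}(1+R)\le\varepsilon.\qquad\square$$

Define the mass of the large values of $K$ and of the small values of $p$ by

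$$h(t)=\sum_{x:\,|K(x)|>t}|K(x)|,\qquad F(t)=\sum_{x:\,p(x)\le t}p(x).$$

Let $u$ be the least $t$ with $F(t)\ge1/2$. Then $1/(2|G|)\le u\le1$.

**Lemma 2.** *Suppose that $\|K\|_1\le N$ and $\varepsilon\le1/100$. Then*

$$h(N^2u)\le6\varepsilon,\qquad h(u/16)\ge\tfrac14,\qquad F\Big(\frac u{16N^2}\Big)\le12\varepsilon,\qquad 1-F(N^3u)\le8\varepsilon.\tag{5}$$

*Consequently, for $0\le\tau\le u/(16N^3)$,*

$$\sum_x\min\{p(x),2\tau\}\le14\varepsilon.\tag{6}$$

*Proof:* We first show that, for all $s,t>0$,

$$h(t)\,F(t/N^2)\le3\varepsilon,\tag{7}$$

$$1-F(s)\le\varepsilon+h(t)+t/s.\tag{8}$$

The set $S=\{|K|>t\}$ has at most $N/t$ points. For $x\in G$ put

$$a_i(x)=K(x-X_i)\,\mathbf 1\big[x-X_i\in S,\ p(X_i)\le t/N^2\big].$$

For fixed $x$ these variables are independent, and each is non-zero with probability at most $|S|t/N^2\le1/N$. Keeping only the outcomes in which exactly one is non-zero,

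$$\mathbb E\Big|\sum_i\sigma_ia_i(x)\Big|\ge N\Big(1-\frac1N\Big)^{N-1}\mathbb E|a_1(x)|\ge\frac N3\,\mathbb E|a_1(x)|.$$

Now sum over $x$. By monotonicity the left side sums to at most $Nv(K)$, while $\sum_x\mathbb E|a_1(x)|=h(t)F(t/N^2)$. This proves Eq. 7.

The set $E=\{p>s\}$ has at most $1/s$ points, and $p(E)\le\varepsilon+\sum_{x\in E}|K*p(x)|$. The part of $K$ on $S$ contributes at most $h(t)$ to this sum. The rest contributes at most $t$ at each point. This proves Eq. 8.

The four bounds in Eq. 5 now follow in order:

1. Apply Eq. 7 with $t=N^2u$.
2. Apply Eq. 8 with $s=u/2$ and $t=u/16$, noting that $F(u/2)<1/2$.
3. Apply Eq. 7 with $t=u/16$.
4. Apply Eq. 8 with $s=N^3u$ and $t=N^2u$, noting that $1/N\le\varepsilon$.

Finally, at most $16N^2/u$ points have $p(x)>u/(16N^2)$. The sum in Eq. 6 is therefore at most $12\varepsilon+2/N\le14\varepsilon$. $\square$

Expand a function in the characters of $G$ as $f=\sum_\chi c_\chi(f)\chi$, and put $\|f\|_{\mathbb A}=\sum_\chi|c_\chi(f)|$. On $\mathcal B$ the characters are the $\varphi_i$. Since $c_\chi(f*g)=|G|c_\chi(f)c_\chi(g)$, the Cauchy-Schwarz inequality and Parseval's identity give

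$$\|f*g\|_{\mathbb A}\le\|f\|_2\|g\|_2.\tag{9}$$

Let $\Psi$ consist of the functions $\pm\operatorname{Re}\chi$ and $\pm\operatorname{Im}\chi$. It contains 0 and has at most $4|G|$ members.

**Lemma 3.** *Let $g$ be real with $\|g\|_{\mathbb A}\le a$, where $a>0$. Consider the functions $\tilde g=(2a/r)\sum_{i=1}^r\psi_i$ with $\psi_i\in\Psi$.*

*(a) If $r\ge16L/\eta^2$, one of them satisfies $\|\tilde g-g\|_\infty\le\eta a$.*

*(b) For every $r$ and every $\Omega\subseteq G$, one of them satisfies $\sum_{x\in\Omega}|\tilde g(x)-g(x)|\le2a|\Omega|/\sqrt r$.*

*Proof:* The function $g/(2a)$ lies in the convex hull of $\Psi$. Draw the $\psi_i$ independently with this mean. By Hoeffding's inequality, the bound in (a) fails with probability at most $2|G|e^{-r\eta^2/8}\le2(2/e^2)^L<1$. For (b), each $\tilde g(x)$ has mean $g(x)$ and standard deviation at most $2a/\sqrt r$. $\square$

**Lemma 4.** *Let $f_1,\dots,f_s$ be fixed real functions on $G$. From $M$ observations one can construct a probability distribution $\hat p$ with*

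$$\mathbb E\|\hat p-p\|_1\le6\min_i\|f_i-p\|_1+4\sqrt{2\ln(2s^2)/M}.$$

*Proof:* Define the seminorm
$$\|f\|_*=\max_{i,j}\Big|\sum_xf(x)\operatorname{sgn}\big(f_i(x)-f_j(x)\big)\Big|.$$
It is at most $\|f\|_1$, with equality when $f=f_i-f_j$. Choose $k$ to minimize $\|f_k-\mu_M\|_*$. For every $i$,

$$\|f_k-f_i\|_1=\|f_k-f_i\|_*\le2\|f_i-\mu_M\|_*\le2\|f_i-p\|_1+2\|\mu_M-p\|_*.$$

Thus $\|f_k-p\|_1\le3\|f_i-p\|_1+2\|\mu_M-p\|_*$. The maximal inequality for sub-Gaussian variables gives $\mathbb E\|\mu_M-p\|_*\le\sqrt{2\ln(2s^2)/M}$. Take $\hat p$ to be a distribution nearest to $f_k$ in $\ell^1$. This at most doubles the error. $\square$

## 3 Proof of Theorem 1

Let $T_\theta(z)=\operatorname{sgn}(z)(|z|-\theta)_+$ denote soft thresholding, applied pointwise to functions. It is 1-Lipschitz. Put

$$m=\lceil3/\gamma\rceil,\qquad\kappa=N^{1/m},\qquad J=11m,\qquad r=\lceil16L\kappa^6\rceil,\qquad n=\lfloor N/2\rfloor .$$

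*Step 1: the estimator.* We form a finite list of candidates. An entry is specified by a power of two $\theta_0\in[N^2/(2|G|),\,2N^2)$ and by functions $\psi_{ji}\in\Psi$, for $0\le j<J$ and $1\le i\le r$. Given these, set $\theta_j=\theta_0\kappa^{-j}$ and define

$$\tilde g_j=\frac{2\kappa\theta_j}r\sum_{i=1}^r\psi_{ji},\qquad\tilde t_j=T_{\theta_{j+1}}(\tilde g_j),\qquad\tilde D_0=\delta,\qquad\tilde D_{j+1}=\tilde D_j*\tilde D_j-\tilde t_j.\tag{10}$$

The candidate is the thresholded kernel estimate

$$f=(\tilde K*\mu_n-\tau)_+,\qquad\text{where}\quad\tilde K=\delta-\tilde D_J^{*m},\quad\tau=N\theta_J.\tag{11}$$

It uses only the first $n$ observations. We obtain $\hat p$ by applying Lemma 4 to the candidates, using the other $N-n$ observations.

There are $s\le(L+3)(4|G|)^{rJ}$ entries, so $\ln s=O_m(L^2\kappa^6)$. Since $\kappa^3\le N^\gamma$, conditioning on the first $n$ observations gives, for any fixed entry,

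$$\mathbb E\|\hat p-p\|_1\le6\,\mathbb E\|f-p\|_1+O_m\big(LN^{-1/2+\gamma}\big).\tag{12}$$

Write $a\lesssim b$ if $a\le\Lambda^cb$ for some $c$ depending only on $m$. As $\Lambda\ge2$, this notation absorbs constants depending on $m$. By Eq. 12, it suffices to find an entry, depending on $p$ and $K$ but not on the sample, with $\mathbb E\|f-p\|_1\lesssim\varepsilon$.

The error of $\hat p$ never exceeds 2. We may therefore assume that

$$\varepsilon\le1/100\qquad\text{and}\qquad\Lambda^{c_0}\le N,\tag{13}$$

where $c_0$ is any prescribed constant depending on $m$. If either condition fails, the right side of Eq. 3 is at least 2 once $C_\gamma$ is large enough.

We take $c_0\ge m2^J$, and enlarge it once more in Step 4. Then Lemma 2 applies, and $\Gamma=\Lambda^{2^J}$ satisfies $2\le\Gamma\le\kappa$.

*Step 2: flattening the kernel.* Choose the power of two $\theta_0\in[N^2u,2N^2u)$. Since $\kappa^J=N^{11}$ and $N\ge2$,

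$$\tau=\theta_0N^{-10}\le u/(16N^3).\tag{14}$$

Start from $D_0=\delta$ and $\nu_0=K\,\mathbf 1[|K|\le\theta_0]$. Lemmas 1 and 2 give

$$\|(D_0-\nu_0)*p\|_1\le7\varepsilon,\qquad v(\nu_0)\le\varepsilon .$$

For $0\le j<J$ define

$$g_j=\nu_j*\nu_j,\qquad t_j=T_{\theta_{j+1}}(g_j),\qquad\nu_{j+1}=g_j-t_j,\qquad D_{j+1}=D_j*D_j-t_j.\tag{15}$$

Then $\|\nu_j\|_\infty\le\theta_j$ for all $j\le J$, and

$$D_{j+1}-\nu_{j+1}=D_j*D_j-\nu_j*\nu_j=(D_j+\nu_j)*(D_j-\nu_j).\tag{16}$$

Since $|t_j|+|\nu_{j+1}|=|g_j|$ pointwise,

$$\|D_{j+1}\|_1+\|\nu_{j+1}\|_1\le\|D_j\|_1^2+\|\nu_j\|_1^2 .$$

By induction, $\|D_j\|_1+\|\nu_j\|_1\le\Lambda^{2^j}$. The product of these bounds over $j<J$ is at most $\Gamma$, so iterating Eq. 16 gives

$$\|(D_J-\nu_J)*p\|_1\le7\Gamma\varepsilon.\tag{17}$$

Lemma 1(a) gives $v(\nu_{j+1})\le v(g_j)\le\|\nu_j\|_1v(\nu_j)$. Eq. 9 gives $\|g_j\|_{\mathbb A}\le\|\nu_j\|_1\|\nu_j\|_\infty$. Hence, for $j<J$,

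$$\|g_j\|_1\le\Gamma,\qquad v(g_j)\le\Gamma\varepsilon,\qquad\|g_j\|_{\mathbb A}\le\Gamma\theta_j\le\kappa\theta_j.\tag{18}$$

*Step 3: choosing the entry.* Apply Lemma 3(a) to $g_j$ with $a=\kappa\theta_j$ and $\eta=\kappa^{-3}$. It supplies functions $\psi_{ji}$ for which the $\tilde g_j$ of Eq. 10 satisfy

$$\|\tilde g_j-g_j\|_\infty\le\theta_{j+1}/\kappa .$$

These functions and $\theta_0$ specify our entry. The approximation has two consequences.

First, $|\tilde t_j|\le|g_j|$ pointwise, so

$$\|\tilde t_j\|_1\le\Gamma,\qquad v(\tilde t_j)\le\Gamma\varepsilon.\tag{19}$$

Second, both $t_j$ and $\tilde t_j$ vanish wherever $|g_j|\le\theta_{j+1}/2$. There are at most $2\Gamma/\theta_{j+1}$ other points, and at each of them $|\tilde t_j-t_j|\le\theta_{j+1}/\kappa$. Therefore

$$\|\tilde t_j-t_j\|_1\le2\Gamma/\kappa.\tag{20}$$

The recursions in Eqs. 10 and 15 give

$$\begin{aligned}
\|\tilde D_{j+1}\|_1&\le\|\tilde D_j\|_1^2+\Gamma,\\
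\tilde D_{j+1}-D_{j+1}&=(\tilde D_j+D_j)*(\tilde D_j-D_j)-(\tilde t_j-t_j),\\
\delta-\tilde D_{j+1}&=(\delta+\tilde D_j)*(\delta-\tilde D_j)+\tilde t_j .
\end{aligned}$$

We have $\tilde D_0=D_0=\delta$, and $J$ depends only on $m$. Put $\Delta=\tilde D_J-D_J$. Induction on $j$, using Eqs. 19 and 20 and Lemma 1(a), yields

$$\|\tilde D_J\|_1\lesssim1,\qquad\|\Delta\|_1\lesssim1/\kappa,\qquad v(\delta-\tilde D_J)\lesssim\varepsilon.\tag{21}$$

*Step 4: the error of the candidate.* The bound on $\Delta$ may be much larger than $\varepsilon$. The $m$th power in Eq. 11 corrects this. Since convolution is commutative,

$$\tilde D_J^{*m}=\Delta^{*m}+Q*D_J,\qquad\text{where}\quad Q=\sum_{i=0}^{m-1}\tilde D_J^{*i}*\Delta^{*(m-1-i)} .$$

By Eq. 21, $\|Q\|_1\lesssim1$, with an exponent that does not involve $c_0$. We fix $c_0$ in Eq. 13 large enough that $\|Q\|_1\le N$. Now

$$p-\tilde K*p=\Delta^{*m}*p+Q*(D_J-\nu_J)*p+Q*\nu_J*p.\tag{22}$$

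The first term has $\ell^1$ norm $\lesssim\kappa^{-m}=1/N\le\varepsilon$. The second has $\ell^1$ norm $\lesssim\varepsilon$ by Eq. 17. The third, which we call $w$, satisfies $\|w\|_\infty\le N\theta_J=\tau$.

For the sampling error, write

$$\tilde K=\Big(\sum_{i=0}^{m-1}\tilde D_J^{*i}\Big)*(\delta-\tilde D_J).$$

Eq. 21 and Lemma 1(a) give $v(\tilde K)\lesssim\varepsilon$. As $n\ge N/3$, Lemma 1(b) gives $\mathbb E\|\tilde K*(\mu_n-p)\|_1\lesssim\varepsilon$. Together with Eq. 22, this shows that

$$\tilde K*\mu_n=p-w+z,\qquad\|w\|_\infty\le\tau,\qquad\mathbb E\|z\|_1\lesssim\varepsilon .$$

Since $0\le w+\tau\le2\tau$, we have pointwise

$$|f-p|=\big|(p-w-\tau+z)_+-p\big|\le|z|+\min\{p,2\tau\}.$$

Summing over $G$ and using Eqs. 6 and 14 gives $\mathbb E\|f-p\|_1\lesssim\varepsilon$. With Eq. 12, this proves **Theorem 1**. $\square$

*Proof of the Corollary:* Let $G=(\mathbb Z/q\mathbb Z)^d$, and define $\pi:\mathbb R^d\to G$ by $\pi(x)=\lfloor qx\rfloor\bmod q$. The push-forward $\pi_*$ does not increase $L^1$ norms. Put $\bar p=\pi_*p$ and $\bar K=\mathbb E\,\pi_*[K(\cdot-U)]$, where $U$ is uniform on $[0,1/q)^d$. Then $\|\bar K\|_1\le\|K\|_1$.

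Let $U_i$ be independent copies of $U$. The points $X_i'=\lfloor qX_i\rfloor/q+U_i$ form a sample from $p_q$. Push their kernel estimate forward by $\pi$ and average over the $U_i$. The result is the estimate with kernel $\bar K$ based on the $\pi(X_i)$. Hence

$$R_N(\bar K,\bar p)\le R_N(K,p_q)\le R_N(K,p)+(1+\|K\|_1)\|p-p_q\|_1 .$$

The first inequality is Jensen's. The second follows by coupling observations from $p$ and $p_q$ so that they differ with probability $\frac12\|p-p_q\|_1$.

Apply Theorem 1 to the $\pi(X_i)$, and spread the resulting estimate uniformly over the grid cubes. This adds at most $\|p-p_q\|_1$ to the error. $\square$

## 4 Proof of Theorem 2

We use the polynomial Freiman-Ruzsa theorem of Gowers, Green, Manners and Tao [18, Theorem 1.2]:

*If $P\subseteq\mathbb F_2^L$ is non-empty and $|P+P|\le\rho|P|$, then $P$ is covered by at most $2\rho^{12}$ cosets of a subspace $H$ with $|H|\le|P|$.*

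If $\|K\|_1>N$ or $\varepsilon>1/100$, then for large $C$ the bound in Eq. 4 holds for $f=0$ and for every distribution $\hat p$. We may thus assume that Lemma 2 applies.

*Step 1: most of $p$ lies in a few cosets.* Let $S=\{u/16<|K|\le N^2u\}$. Then $|S|\le16N/u$, and Eq. 5 gives $\sum_S|K|\ge1/4-6\varepsilon\ge1/8$. Let $K_0$ be the probability distribution proportional to $|K|\mathbf 1_S$. It satisfies

$$\|K_0\|_\infty\le8N^2u,\qquad v(K_0)\le8\varepsilon .$$

By Lemma 1(b), some realization of $\mu_N$ has $\|K_0*\mu_N-K_0*p\|_1\le16\varepsilon$. Let $E$ be the support of this $K_0*\mu_N$. Then $|E|\le16N^2/u$ and $(K_0*p)(E)\ge1-8\varepsilon$. Define

$$P=\Big\{x:\ \frac u{16N^2}<p(x)\le N^3u\ \text{ and }\ K_0\{y:x+y\in E\}\ge\frac23\Big\}.$$

Eq. 5 and Markov's inequality give

$$1-p(P)\le12\varepsilon+8\varepsilon+24\varepsilon=44\varepsilon<\tfrac12.\tag{23}$$

In particular, $1/(2N^3u)\le|P|\le16N^2/u$.

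We now count representations, as in proofs of the Balog-Szemerédi-Gowers theorem. For $x,x'\in P$, the points $y$ with both $x+y$ and $x'+y$ in $E$ have $K_0$-mass at least $1/3$. There are thus at least $1/(24N^2u)$ of them. Each gives a different representation $x+x'=(x+y)+(x'+y)$ by an ordered pair from $E$. Therefore

$$|P+P|\le24N^2u\,|E|^2\le6144\,N^6/u\le12288\,N^9|P| .$$

By the quoted theorem, $P$ lies in a union $\Omega$ of $N^{O(1)}$ cosets of a subspace $H$, and $|\Omega|\le N^{O(1)}/u$.

*Step 2: on these cosets a short Walsh expansion suffices.* Put $K'=K\mathbf 1[|K|\le N^2u]$ and $g=K'*(p\mathbf 1_P)$. By Lemma 1(c) and Eqs. 5, 9 and 23,

$$\|g-p\|_1\le44\|K\|_1\varepsilon+7\varepsilon,\qquad\|g\|_{\mathbb A}\le(N\cdot N^2u)^{1/2}(N^3u)^{1/2}=N^3u .$$

Let $a$ be the power of two in $[N^3u,2N^3u)$, so that $a|\Omega|\le N^{O(1)}$. Apply Lemma 3(b) with $r=N^{C_1}$, where $C_1$ is a sufficiently large absolute integer. It gives $\tilde g$ with $\sum_\Omega|\tilde g-g|\le1/N$. The function $f=\mathbf 1_\Omega\,\tilde g$ then satisfies

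$$\|f-p\|_1\le1/N+\|g-p\|_1+\big(1-p(\Omega)\big)=O(\Lambda\varepsilon),$$

which is Eq. 4.

The product of a Walsh function and the indicator of a coset is a signed sum of at most two indicators of affine subspaces. Each such indicator has the form $\delta(Ax-b)$. Hence $f$ is a linear combination of $N^{O(1)}$ Dirac kernels on parities.

*Step 3: estimation.* The function $f$ is determined by $H$, the cosets in $\Omega$, the number $a$ and $r$ members of $\Psi$. These have at most $2^{L^2}$, $2^{LN^{O(1)}}$, $L+3$ and $2^{(L+2)r}$ possible values, respectively. So $f$ belongs to a list that depends only on $L$ and $N$, and whose size has logarithm at most $L^2N^{O(1)}$.

Apply Lemma 4 to this list. For $M\ge L^2N^C$ and $C$ large, its remainder is at most $N^{-1/2}$. This proves **Theorem 2**. $\square$

## 5 Proof of Theorem 3

*Part (a).* Put $a=\frac14\sqrt{L/N}$. For each non-constant Walsh function $\varphi$, let

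$$p_\varphi=2^{-L}(1+a\varphi),\qquad K_\varphi=2^{-L}(1+\varphi).\tag{24}$$

Then $K_\varphi*\mu_N=2^{-L}(1+\hat a\varphi)$, where $\hat a$ is the sample mean of $\varphi$. Hence $R_N(K_\varphi,p_\varphi)=\mathbb E|\hat a-a|\le N^{-1/2}$.

Distinct $p_\varphi$ are at $\ell^1$ distance $a$. Each has Kullback-Leibler divergence at most $a^2$ from the uniform distribution. By Fano's inequality, any rule for identifying $\varphi$ errs, for some $\varphi$, with probability at least

$$1-\frac{Na^2+\ln2}{\ln(2^L-1)}\ge\frac12 .$$

Apply this to the rule that selects the $p_\varphi$ nearest to $\hat p$. For some $\varphi$ we obtain $\mathbb E\|\hat p-p_\varphi\|_1\ge a/4$, as required.

*Part (b).* A small atom in $p$ allows a signed kernel to carry a copy of the rest of $p$. To arrange this, fix $e\ne0$ and divide $\mathcal B$ into the pairs $\{x,x+e\}$. Let $f:\mathcal B\to\{\pm1\}$ take opposite values on each pair, with the orientations uniform and independent. Write $U=2^{-L}$ for the uniform distribution and $g=2^{-L}f$, and put

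$$p=\frac\alpha\lambda\,\delta+\Big(1-\frac\alpha\lambda\Big)U+\alpha g,\qquad K=U+\lambda g .$$

Then $p$ is a probability distribution and $\|K\|_1=\lambda$. Since $g*U=0$,

$$K*p-p=\frac\alpha\lambda(U-\delta)+\alpha\lambda\,g*g.\tag{25}$$

Half of the coefficients $c_\chi(f)$ vanish. Each of the others is an average of $2^{L-1}$ independent signs, so $\mathbb E\sum_\chi c_\chi(f)^4\le6\cdot2^{-L}$. Call $f$ *good* if this sum is at most $96\cdot2^{-L}$. This has probability at least $15/16$. For good $f$, the Cauchy-Schwarz inequality and Parseval's identity give

$$\|g*g\|_1\le\Big(\sum_\chi c_\chi(f)^4\Big)^{1/2}\le10\cdot2^{-L/2}\le5/\sqrt N .$$

At each point, $K*\mu_N$ has standard deviation at most $\lambda2^{-L}/\sqrt N$. With Eq. 25, this gives $R_N(K,p)\le2\alpha/\lambda+4\lambda/\sqrt N$ for every good $f$.

Now consider any estimator, with $f$ random. A pair not containing 0 has $p$-mass at most $2^{1-L}$, so it contains no observation with probability at least $1/2$. Given such a sample, its orientation is still uniform. The two possible restrictions of $p$ to the pair are at distance $4\alpha2^{-L}$. Hence, with probability at least $1/4$ overall, the estimator errs on this pair by at least $2\alpha2^{-L}$.

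Let $Z$ be $2\alpha2^{-L}$ times the number of pairs on which the error is this large. Then $Z\le\min\{\alpha,\|\hat p-p\|_1\}$, and

$$\mathbb EZ\ge\tfrac14(2^{L-1}-1)\cdot2\alpha2^{-L}\ge\alpha/8 .$$

Functions $f$ that are not good contribute at most $\alpha/16$ to this expectation. So some good $f$ has $\mathbb E\|\hat p-p\|_1\ge\alpha/16$. This proves **Theorem 3**. $\square$

## 6 Conclusion

Although a Rademacher-Walsh series estimate has $2^L$ adjustable weights, one estimator competes with every choice of them in total variation. Against non-negative kernels it loses a constant factor and a nearly parametric remainder. Against signed kernels it loses a power of $\|K\|_1$. With polynomially more observations this loss becomes linear in $\|K\|_1$, which is optimal. The distributions that kernels of bounded norm can estimate are close to short combinations of Dirac kernels on parities.

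These results concern the number of observations, not computing time. The proof gives $C_\gamma=2^{O(1/\gamma)}$, and the estimators search exponentially long lists. A general polynomial-time version should not be expected, since the family in Eq. 24 with constant $a$ contains the problem of learning parities with noise (cf. [19]). It remains open whether the linear factor can be attained without extra observations, and whether the remainder in Eq. 3 can be reduced to $\sqrt{L/N}$.

## References

[1] H. Y. Mussa and A. M. Afzal, Estimating probability distributions using "Dirac" kernels (via Rademacher-Walsh polynomial basis functions), arXiv preprint, 2016.

[2] R. O. Duda and P. E. Hart, *Pattern Classification and Scene Analysis*, Wiley, 1973.

[3] J. Aitchison and C. G. G. Aitken, Multivariate binary discrimination by the kernel method, *Biometrika* 63 (1976).

[4] J. Ott and R. A. Kronmal, Some classification procedures for multivariate binary data using orthogonal functions, *J. Amer. Statist. Assoc.* 71 (1976).

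[5] D. L. Donoho and I. M. Johnstone, Ideal spatial adaptation by wavelet shrinkage, *Biometrika* 81 (1994).

[6] M. Raginsky, J. G. Silva, S. Lazebnik and R. Willett, A recursive procedure for density estimation on the binary hypercube, *Electron. J. Statist.* 7 (2013).

[7] Y. G. Yatracos, Rates of convergence of minimum distance estimators and Kolmogorov's entropy, *Ann. Statist.* 13 (1985).

[8] L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*, Springer, 2001.

[9] A. Goldenshluger and O. Lepski, Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality, *Ann. Statist.* 39 (2011).

[10] L. Devroye and G. Lugosi, Variable kernel estimates: on the impossibility of tuning the parameters, in *High Dimensional Probability II*, Birkhäuser, 2000.

[11] B. Green and T. Sanders, Boolean functions with small spectral norm, *Geom. Funct. Anal.* 18 (2008).

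[12] K. Hosseini, Z. Kelley and S. Lovett, Improvements and barriers on the Bogolyubov-Ruzsa theorem, arXiv:2612.03344.

[13] A. Juditsky and A. Nemirovski, Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities, *Appl. Comput. Harmon. Anal.* 27 (2009).

[14] J. Bruck and R. Smolensky, Polynomial threshold functions, $AC^0$ functions, and spectral norms, *SIAM J. Comput.* 21 (1992).

[15] N. Alon and H. T. Pham, Random Cayley graphs and random sumsets, arXiv preprint, 2025.

[16] W. Stuetzle and Y. Mittal, Some comments on the asymptotic behavior of robust smoothers, in *Smoothing Techniques for Curve Estimation*, Springer, 1979.

[17] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991, Section 6.1.

[18] W. T. Gowers, B. Green, F. Manners and T. Tao, On a conjecture of Marton, *Ann. of Math.* 201 (2025); arXiv:2311.05762.

[19] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. E. Schapire and L. Sellie, On the learnability of discrete distributions, *Proc. 26th ACM STOC*, 1994.
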